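# A SHORT CONVERGENCE PROOF FOR ILIOI'S EXTENSION OF THE FRANK-WOLFE METHOD

Claude

*Autonomous unpublished manuscript*

The method of Frank and Wolfe [2], studied in Hilbert spaces by Céa [1], was extended by Ilioi [3] to convex functionals which have a bounded level set and are uniformly directionally differentiable on it. In this extension the direction is found near the current point, up to a relative error, and an unconstrained steplength is then cut back to the feasible set. The convergence proof in [3] distinguishes three cases for the steplength, and relies on a forcing function, a bound for the subgradients and weakly convergent subsequences. We prove the same theorem without any of these. As in the arguments of Temlyakov [6, Theorem 3.1] and Xu [7, Theorem 3.2] for exact minimization on a segment, we compare the next iterate with a feasible trial point. What we add is the remark that *the next iterate lies between the trial point and the unconstrained one*, so that a single convexity inequality handles every admissible steplength. Reflexivity and one of the steplength conditions of [3] turn out to be unnecessary.

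**1. The assumptions and the algorithm.** Let $E$ be a real normed space, $K\subset E$ a closed convex set, and $J:E\to(-\infty,+\infty]$ a convex lower semicontinuous functional. Fix $u_0\in K$ with $J(u_0)<\infty$, and assume that

$$W=\{v\in E: J(v)\le J(u_0)\}\ \text{ is bounded.}\tag{1}$$

The set $U=W\cap K$ is then closed, convex and bounded. We write $J'_+(v,h)$ and $J'_-(v,h)$ for the right and left derivatives of $t\mapsto J(v+th)$ at $t=0$. The regularity assumption of [3] is that, for each $\eta>0$, there is $\delta(\eta)>0$ with

$$0\le J'_-(v+\lambda h,h)-J'_+(v,h)\le\eta\qquad(v\in W,\ \|h\|=1,\ 0<\lambda\le\delta(\eta)),\tag{2}$$

these derivatives being finite. By convexity, $J(v+\lambda h)-J(v)\le\lambda J'_-(v+\lambda h,h)$. Hence, for the same $v,h,\lambda$,

$$J(v+\lambda h)\le J(v)+\lambda\,\big(J'_+(v,h)+\eta\big).\tag{3}$$

Fix a number $0\le\varepsilon<1$ and a set $V\subset E$ containing a ball of positive radius about the origin. Given $u_n\in U$, put $U_n=U\cap(u_n+V)$ and choose $z_n\in U_n$ such that

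$$J'_+(u_n,z_n-u_n)\le(1-\varepsilon)\,J'_+(u_n,y-u_n)\qquad\text{for all }y\in U_n.\tag{4}$$

In [3], $z_n$ minimizes $J'_+(u_n,y-u_n)$ over $y\in U_n$ with relative error at most $\varepsilon$. The minimum is nonpositive, since $u_n\in U_n$, so that choice satisfies (4). The first estimate is the usual Frank-Wolfe gap inequality, localized as in [3].

**Lemma 1.** *There is $c>0$, independent of $n$, such that*

$$J'_+(u_n,z_n-u_n)\le c\,\big(J(v)-J(u_n)\big)\qquad\text{for all }v\in U.$$

*Proof.* As $U$ is bounded, $\theta(U-U)\subset V$ for some $\theta\in(0,1]$. The point $y=u_n+\theta(v-u_n)$ belongs to $U_n$, and by convexity $J'_+(u_n,y-u_n)\le\theta(J(v)-J(u_n))$. By (4) we may take $c=(1-\varepsilon)\theta$. ∎

In particular, if $u_n$ does not minimize $J$ on $K$, then $d_n=\|z_n-u_n\|>0$ and $h_n=(z_n-u_n)/d_n$ is a descent direction. Along it one selects points $q_n=u_n+\mu_nh_n$, $\mu_n>0$, not necessarily in $K$, by any rule for which

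$$J(q_n)<J(u_n),\tag{5a}$$

$$J(u_n)-J(q_n)\to0\quad\Longrightarrow\quad J'_+(u_n,h_n)\to0.\tag{5b}$$

These are conditions (9a) and (9b) of [3]. The next iterate, again a point of $U$, is

$$u_{n+1}=u_n+\min\{\mu_n,\nu_n\}\,h_n,\qquad \nu_n=\max\{\lambda>0:u_n+\lambda h_n\in U\}.\tag{6}$$

**2. Proof of convergence.** The following statement contains Theorem 1 of [3].

**Theorem 1.** *Under the assumptions of Section 1, suppose that no $u_n$ minimizes $J$ on $K$. Then*

$$\lim_{n\to\infty}J(u_n)=\inf_K J,$$

*and every weak accumulation point of $\{u_n\}$ minimizes $J$ on $K$.*

*Proof.* Since $u_{n+1}$ lies on the segment $[u_n,q_n]$, convexity and (5a) show that $J(u_n)$ decreases to a limit $\ell\ge\inf_KJ$. Suppose that $J(v)<\ell$ for some $v\in K$. Then $\ell$ is finite, $v\in U$, and Lemma 1 gives

$$d_n\,J'_+(u_n,h_n)\le-2a\quad\text{for all }n,\qquad\text{where }2a=c\,(\ell-J(v))>0.\tag{7}$$

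Let $d=\operatorname{diam}U\ge d_n$, and fix $\tau\in(0,1]$ with $\tau d\le\delta(a/d)$. The trial point $p_n=u_n+\tau d_nh_n$ lies on $[u_n,z_n]\subset U$, so $\tau d_n\le\nu_n$. By (3) and (7),

$$J(p_n)\le J(u_n)+\tau d_n\big(J'_+(u_n,h_n)+a/d\big)\le J(u_n)-\tau a .$$

Thus $J(p_n)<\ell$ for large $n$.

The steplength $\min\{\mu_n,\nu_n\}$ is between $\min\{\mu_n,\tau d_n\}$ and $\mu_n$. Hence $u_{n+1}$ lies on the segment $[p_n,q_n]$, and

$$\ell\le J(u_{n+1})\le\max\{J(p_n),J(q_n)\}.\tag{8}$$

For large $n$ this forces $\ell\le J(q_n)<J(u_n)$. Therefore $J(u_n)-J(q_n)\to0$, and (5b) gives $J'_+(u_n,h_n)\to0$. This contradicts (7), because $d_n\le d$. So $\ell=\inf_KJ$.

Finally, for each $k$ the set $\{v\in K:J(v)\le J(u_k)\}$ is closed and convex, hence weakly closed, and it contains $u_n$ for all $n\ge k$. A weak accumulation point $u^*$ belongs to all these sets, so $u^*\in K$ and $J(u^*)\le\ell$. ∎

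If $E$ is reflexive, as in [3], then $U$ is weakly compact. Weak accumulation points therefore exist, and the infimum is a minimum.

For the exact minimization considered in [6] and [7], one has $J(u_{n+1})\le J(p_n)$ by definition. That inequality is not available under (5) and (6), and (8) takes its place. Because (8) holds whether or not the step is cut back, we need no lower bound for the steplengths. This is why we can omit both the forcing inequality (10) of [3] and the bound for $\partial J(U)$, which is drawn there from the finite-dimensional theorem [5, Theorem 24.7].

The conditions $\varepsilon<1$, $z_n\in U_n$ and $0\in\operatorname{int}V$ are not listed among the hypotheses in [3], but its proofs use all three. The last one appears there through the radius of a sphere contained in $V$, and it cannot be replaced by $0\in V$. Indeed, take

$$E=K=\mathbb R^2,\qquad J(v)=v_1^2+v_2^2,\qquad V=[-1,1]\times\{0\},\qquad u_0=(1,1).$$

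Exact solution of the subproblems gives $h_n=(-1,0)$, and the steps $\mu_n=2^{-n-1}$ give $u_n=(2^{-n},1)$. These steps satisfy (5), and also (10) of [3] with $\gamma(t)=3t/4$. Nevertheless $J(u_n)\to1$, while $\min_KJ=0$.

**3. Application to the usual steplength rules.** Condition (5) is a hypothesis of the theorem, both here and in [3], where its verification for concrete rules is referred to [4]. For completeness we give the standard verification from (3). Put

$$s_n=-J'_+(u_n,h_n)>0,\qquad\varphi_n(t)=J(u_n)-J(u_n+th_n).$$

Fix $\kappa\in(0,1]$, $\alpha,\beta\in(0,1)$, $\rho\ge1$ and $\bar\mu>0$, and consider the rules

(A) $\varphi_n(\mu_n)\ge\kappa\sup_{t>0}\varphi_n(t)$;

(B) $\varphi_n(\mu_n)\ge\alpha\mu_ns_n$, and either $\mu_n\ge\bar\mu$ or $\varphi_n(\rho\mu_n)\le\beta\rho\mu_ns_n$.

Rule (A) describes exact or approximate minimization along the ray. Rule (B) includes Goldstein's rule ($\rho=1$, $\alpha<\beta$) and Armijo's rule with initial step $\bar\mu$ ($\rho>1$, $\alpha=\beta$).

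**Theorem 2.** *Keep the assumptions of Theorem 1 other than (5), and let each $\mu_n>0$ satisfy (A) or (B). Then (5) holds, and so do the conclusions of Theorem 1.*

*Proof.* Both rules give $\varphi_n(\mu_n)>0$, which is (5a). Let $s>0$ and $\delta=\delta((1-\beta)s/2)$. For every $n$ with $s_n\ge s$, (3) yields $\varphi_n(t)>\beta ts_n$ for $0<t\le\delta$. Under (A) it follows that $\varphi_n(\mu_n)\ge\kappa\beta\delta s$. Under (B) it follows that $\mu_n\ge\min\{\bar\mu,\delta/\rho\}$, whence $\varphi_n(\mu_n)\ge\alpha s\min\{\bar\mu,\delta/\rho\}$. Both bounds are positive and independent of $n$. So if $\varphi_n(\mu_n)\to0$, then $s_n\ge s$ for only finitely many $n$, which proves (5b). ∎

## REFERENCES

1. Céa J. — *Optimisation. Théorie et algorithmes*, Dunod, Paris, 1971.
2. Frank M., Wolfe P. — *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3, 1956, 95–110.
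3. Ilioi C. — *Constrained minimization of nonsmooth functionals by an extension of the Frank-Wolfe method*, An. şt. Univ. „Al. I. Cuza" Iaşi, Tom XXV, s. I a, f. 2, 1979.
4. Ilioi C. — *A unified approach of the descent methods for minimization of convex functionals. Part II: Steplength algorithms*, Bull. Math. Soc. Sci. Math. R. S. R., Tome 23, Nr. 1, 1979 (as cited in [3]).
5. Rockafellar R. T. — *Convex analysis*, Princeton Univ. Press, 1970.
6. Temlyakov V. N. — *Greedy approximation in convex optimization*, arXiv:1206.0392, 2012.
7. Xu H.-K. — *Convergence analysis of the Frank-Wolfe algorithm and its generalization in Banach spaces*, arXiv:1710.07367, 2017.
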